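# EXACT MINIMAX RISK UNDER DEPENDENCE: EFFECTIVE SAMPLE SIZE AND THE PRICE OF UNIFORM VOTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A minimax rate cannot tell whether an ensemble wastes half of its data. Anonymous (2027) showed that classification on a refresh chain with $d$ cells and refresh time $T$ has minimax excess risk of order $\min\{1,\sqrt{dT/n}\}$, and that uniform voting attains this order. We determine the risk up to a factor $1+o(1)$ as $n/T\to\infty$, uniformly in $d$ and $T$. For $n\gg dT$ it is $c_\infty\sqrt{d\tau/n}$, where $c_\infty=0.16997\ldots$ and $\tau\in[T,2T-1]$ is explicit. Among learners that ignore time order, the empirical cell sign is exactly minimax at every sample size, and its risk has $2T-1$ in place of $\tau$. Uniform bagging therefore needs up to twice the optimal number of observations, whatever its base learner. This penalty disappears over the larger family of all chains with relaxation time $T$. There we identify the cost of dependence for every VC class: under an additional mixing condition, the agnostic minimax risk from $n$ dependent observations is asymptotically equal to that from $n/(2T-1)$ independent ones. The attaining learners do not know $T$.

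## 1 INTRODUCTION

The value of a dependent trajectory is often summarized by an effective sample size. Bounds with unspecified constants put this size at order $n/T$, where $T$ is a relaxation time. They cannot separate $n/T$ from $n/(2T)$. They also leave open whether the answer changes with the hypothesis class, or with the learner's use of chronological order. These questions decide whether uniform resampling loses information.

Our starting point is Theorem 1 of Anonymous (2027), which places the minimax excess risk of a covariate-refresh family between two constant multiples of $\min\{1,\sqrt{dT/n}\}$. We first replace these bounds by a single asymptotic equality. It holds whenever the expected number of refreshes grows, including when cells outnumber refreshes. The optimal learner is a cellwise vote that discounts repeated observations.

We then solve the same problem, at every finite sample size, for learners that see only the multiset of observations. Every uniform bootstrap ensemble is such a learner. When $n\gg dT$, their minimax risk has a strictly larger leading constant for all $d\ge2$ and $T>1$. The ratio tends to $\sqrt2$ as $d$ and $T$ grow.

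Finally, we drop the refresh structure and keep the spectral gap. A vanishing perturbation of the refresh kernel makes time order useless, and finite uniform voting attains the minimax constant. The effective sample size becomes $n/(2T-1)$. We prove that it is the same for every class of finite VC dimension, without assuming that the class contains the Bayes rule.

## 2 RELATED WORK

For independent data on $d$ cells, Kontorovich & Pinelis (2019) identify the minimax learner and prove the asymptotic risk $c_\infty\sqrt{d/n}$. Their constant and their product of two-point priors are used throughout. Mathiasen et al. (2026) obtain the optimal agnostic rate at every level of the best risk, up to a universal factor. Larsen (2023) proves that bagging has the optimal realizable rate. All three results assume independence.

Under dependence, Shihab et al. (2026) give a lower bound of order $\sqrt{T/n}$ in fixed dimension. The VC bound of Anonymous (2027, Theorem 7) uses the blocking method of Yu (1994), loses logarithmic factors, and requires Bayes containment. Chen et al. (2026) obtain optimal agnostic rates under Dobrushin's condition, with exact leading constants when $\log(1/\delta)$ dominates the dimension. Our constants concern expected excess risk, where the class enters the leading term.

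The factor $2T-1$ is the classical bound on variance inflation under a spectral gap, and León & Perron (2004) use the refresh kernel as an extremal chain. Empirical averages are efficient in nonparametric Markov models at a fixed kernel (Penev, 1991; Greenwood & Wefelmeyer, 1995). Our least favorable chains follow that efficient direction while meeting the gap constraint exactly, with $d$ and $T$ allowed to grow. Reduction to a Gaussian decision problem is due to Le Cam (1986); Hirano & Porter (2009) apply it to minimax regret. Our shortlist of local empirical minimizers follows Rakhlin et al. (2017). The comparison behind Theorem 2 is a total-positivity argument in the sense of Karlin (1968).

## 3 EXACT INFORMATION LIMITS ON THE REFRESH FAMILY

A learner observes $Z_1,\dots,Z_n$ from a stationary process with $Z_t=(X_t,Y_t)$, $Y_t\in\{-1,1\}$, and marginal law $\pi$. For a class $\mathcal H$, put

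$$R(h)=\pi\{h(X)\ne Y\},\qquad \mathcal E(\widehat H)=R(\widehat H)-\inf_{h\in\mathcal H}R(h).$$

Learners may be randomized and improper. Until Section 5, features lie in $[d]$ and $\mathcal H$ contains every sign function. Write

$$S_x=\sum_tY_t\mathbf 1\{X_t=x\},\qquad N_x=\sum_t\mathbf 1\{X_t=x\},\qquad \nu=\frac n{dT}.$$

With $\overline\Phi$ the standard normal tail, let $c_\infty=\max_{z>0}z\overline\Phi(z)=0.16997\ldots$, attained at $z_*=0.75179\ldots$. Each limit below holds along every sequence of integers $n,d\ge1$ and reals $T\ge1$ that satisfies the stated condition.

### 3.1 The minimax risk

The refresh family of Anonymous (2027) is indexed by $\mu\in[-1/2,1/2]^d$:

$$\pi_\mu(x,y)=\frac{1+y\mu_x}{2d},\qquad P(z,\cdot)=(1-T^{-1})\delta_z+T^{-1}\pi_\mu,\qquad Z_1\sim\pi_\mu. \tag{1}$$

Let $M^{\rm ref}=\inf_{\widehat H}\sup_\mu\mathbb E\mathcal E(\widehat H)$. Define

$$\tau_{d,T}=T\,\frac{2d(T-1)+1}{(2d-1)(T-1)+1},\qquad \Psi(v)=\max_{0\le a\le1/2}a\Big[\Pr(K_+<K_-)+\tfrac12\Pr(K_+=K_-)\Big],$$

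where $K_\pm$ are independent Poisson variables with means $v(1\pm a)/2$. The quantity $\tau_{d,T}$ decreases from $2T-1$ at $d=1$ to $T$ as $d\to\infty$.

Call time $t\ge2$ a *repeat* if $Z_t=Z_{t-1}$. Split $S_x=A_x+B_x$, where $B_x$ collects the repeats. The *discounted vote* predicts $\operatorname{sign}(A_x+\widehat qB_x)$ and breaks ties with a fair coin. For $d=1$ it uses $\widehat q=1$. For $d\ge2$ it uses

$$\widehat\alpha=\min\Big\{1,\frac{d}{(d-1)(n-1)}\sum_{t=2}^n\mathbf 1\{X_t\ne X_{t-1}\}\Big\},\qquad \widehat q=\frac{\widehat\alpha}{2d(1-\widehat\alpha)+\widehat\alpha}.$$

**Theorem 1 (Exact refresh benchmark).** *As $n/T\to\infty$,*

$$M^{\rm ref}=(1+o(1))\,\Psi\Big(\frac{n}{d\,\tau_{d,T}}\Big). \tag{2}$$

*In particular, $M^{\rm ref}=(c_\infty+o(1))\sqrt{d\tau_{d,T}/n}$ as $n/(dT)\to\infty$. The discounted vote, which does not use $T$, attains (2).*

A change of state is certainly a fresh draw, whereas a repeat is only occasionally one. The likelihood accordingly gives a repeat the weight $1/(2d(T-1)+1)$. Each step then carries Fisher information $1/(d\tau_{d,T})$ about a cell with balanced labels. Appendix B treats the Gaussian and Poisson regimes.

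### 3.2 What uniform resampling loses

A learner is *order-blind* if the law of its output depends only on the multiset $\{Z_1,\dots,Z_n\}$. This covers uniform bootstrapping and subsampling with any bag sizes, base learner, and aggregation rule, provided that none of them uses the original order. Let $M^{\rm blind}$ be the minimax risk on (1) over these learners. Let $e(a)=\Pr(S_x<0)+\frac12\Pr(S_x=0)$ when $\mu_x=a$.

**Theorem 2 (The price of discarding order).** *For every $n,d,T$, the empirical cell sign with fair tie-breaking is minimax among order-blind learners, and*

$$M^{\rm blind}=\max_{0\le a\le1/2}a\,e(a).$$

*As $n/(dT)\to\infty$,*

$$M^{\rm blind}=(c_\infty+o(1))\sqrt{\frac{d(2T-1)}n},\qquad \frac{M^{\rm blind}}{M^{\rm ref}}=\sqrt{\frac{2T-1}{\tau_{d,T}}}+o(1). \tag{3}$$

The cell counts weight each fresh label by its random holding time. A likelihood-ratio comparison shows that no function of the counts can undo this weighting (Appendix C). At $d=8$ and $T=32$, a setting simulated by Anonymous (2027), uniform bagging asymptotically needs about $1.85$ times as many observations as the discounted vote.

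## 4 WHEN UNIFORM VOTING ATTAINS THE CONSTANT

Discounting helps because holding times in (1) are unrelated to labels. A bound on the relaxation time makes no such promise. Let $\mathcal G_T$ contain every process that is a function of the current state of a stationary Markov chain whose kernel satisfies

$$\|Pg\|_{2}\le(1-T^{-1})\|g\|_{2}\quad\text{for all mean-zero }g. \tag{4}$$

The norm is taken under the stationary law. The marginal is arbitrary, and the chain may be hidden or nonreversible. For reversible chains, (4) says that the absolute relaxation time is at most $T$.

Let $H_{m,b}$ be the cellwise vote of Anonymous (2027). It is the majority of $m$ voters, each reporting the majority of an odd number $b$ of labels resampled uniformly from the query cell. Ties and empty cells give $+1$.

**Theorem 3 (Exact risk under a spectral gap).** *As $n/(dT)\to\infty$,*

$$\inf_{\widehat H}\sup_{\mathcal G_T}\mathbb E\mathcal E(\widehat H)=(c_\infty+o(1))\sqrt{\frac{d(2T-1)}n}. \tag{5}$$

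*The lower bound holds already for fully observed reversible chains. The vote $H_{m,b}$ attains (5) whenever $mb\,dT/n\to\infty$. For all parameter values,*

$$\sup_{\mathcal G_T}\mathbb E\mathcal E(H_{m,b})\le\sqrt{\frac{d(2T-1)}n}+\frac5{\sqrt{mb}}. \tag{6}$$

In the least favorable chain, the more likely label is also held slightly longer. The plain cell sum then becomes the efficient statistic (Appendix D). The transition probabilities differ from those in (1) only by factors $1+O(\sqrt{dT/n})$, so the gain in Theorem 1 depends on the refresh model being accurate. Equation (6) also improves the order of the voter term $m^{-1/2}$ in Anonymous (2027, Theorem 2): it is controlled by the total number $mb$ of resampled labels.

## 5 THE EFFECTIVE SAMPLE SIZE OF A VC CLASS

Now let $\mathcal H$ be any class of measurable classifiers on a standard Borel space. We take it countable to avoid measurability questions. Let $\beta(k)$ be the total-variation distance between the joint law of $((Z_t)_{t\le0},(Z_t)_{t\ge k})$ and the product of its two marginals. With $r=n/T$, let $M_{\mathcal H}(n,T)$ be the minimax expected excess risk over the members of $\mathcal G_T$ that satisfy

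$$\beta(\lceil Tr^{1/3}\rceil)\le r^{-2}. \tag{7}$$

For large $r$, this condition holds whenever the worst-start mixing time is at most $Tr^{1/4}$. Since $\mathcal G_1$ consists of the i.i.d. processes, $M^{\rm iid}_{\mathcal H}(n)=M_{\mathcal H}(n,1)$ is the usual agnostic minimax risk.

**Theorem 4 (Exact cost of dependence).** *For every $d\ge1$ and $\epsilon>0$ there is $r_0$ with the following property. For every class $\mathcal H$ of VC dimension $d$, every $T\ge1$, and every $n\ge r_0T$,*

$$1-\epsilon\ \le\ \frac{M_{\mathcal H}(n,T)}{M^{\rm iid}_{\mathcal H}\big(\lfloor n/(2T-1)\rfloor\big)}\ \le\ 1+\epsilon. \tag{8}$$

*The upper bound is attained by a learner that depends only on $\mathcal H$ and $\epsilon$. The lower bound holds already for fully observed, finite, reversible chains.*

A short pilot segment reduces $\mathcal H$ to a list of bounded length, which partitions the features into finitely many cells. The signed cell sums have an unknown covariance, dominated by a diagonal matrix of trace $2T-1$. The learner estimates this covariance and adds Gaussian noise to make it diagonal. It then faces a rescaled copy of the Gaussian problem that governs independent sampling. The chains from Theorem 3 reproduce that problem and give the lower bound. Appendix E contains the proof.

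## 6 DISCUSSION AND CONCLUSION

Uniform voting loses information on the refresh family, and Equation (3) measures the loss. When only the relaxation time is known, it loses nothing to first order. The resulting effective sample size $n/(2T-1)$ is common to all VC classes.

The scope of these statements differs. The first part of Theorem 2 and Equation (6) hold at every sample size. The other conclusions identify the leading term without a remainder rate. Theorems 1–3 are uniform in $d$. The threshold in Theorem 4 is uniform in $T$ and in the class, but depends on $d$. We do not prove that $n\gg dT$ suffices there, and we do not claim that its learner is computationally efficient.

## A SUMS UNDER A SPECTRAL GAP

We prove uniform limits by taking an arbitrary sequence of parameters and passing to subsequences. The letter $C$ denotes a universal constant, and $W_1,W_2$ are Wasserstein distances.

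We use the martingale central limit theorem in the following form (Hall & Heyde, 1980, Corollary 3.1, with the Cramér–Wold device). Suppose the increments of a martingale array are bounded by constants tending to zero, and their summed conditional covariances converge in probability to a constant matrix $\Lambda$. Then the sums converge in law to $N(0,\Lambda)$.

### A.1 Variance and exponential moments

Fix a process in $\mathcal G_T$. In this subsection $\pi$ also denotes the stationary law of the underlying chain. The operator $Q=P-\pi$ has norm at most $\lambda=1-1/T$. For centered $g$, put $U_n=\sum_{t\le n}g(Z_t)$ and define the long-run variance $\sigma^2=\pi g^2+2\sum_{k\ge1}\pi(gQ^kg)$. Summing covariances gives

$$\max\{\sigma^2,\operatorname{Var}(U_n)/n\}\le(2T-1)\pi g^2,\qquad|\operatorname{Var}(U_n)-n\sigma^2|\le2T^2\pi g^2. \tag{9}$$

The next estimates are of the type proved by Nagaev (1957) and Lezaud (2001). We include a proof because we need their joint dependence on $T$ and $\pi g^2$.

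**Lemma 5.** *Let $\pi g=0$, $|g|\le1$, and $\pi g^2\le p\le1$. For real $|u|\le1/(4T)$,*

$$\mathbb Ee^{uU_n}\le e^{9nTu^2p},\qquad\big|\mathbb Ee^{iuU_n}-e^{-n\sigma^2u^2/2}\big|\le C\,T^2p\,(n|u|^3+u^2).$$

*Proof.* For $\zeta\in\{u,iu\}$, put $\psi=e^{\zeta g}-1$, $v_0=1$, and $v_{j+1}=P((1+\psi)v_j)$. Then $\phi_j=\pi v_j$ equals $\mathbb Ee^{\zeta U_j}$. With $w_j=v_j-\phi_j$,

$$\phi_{j+1}=\phi_j(1+\pi\psi)+\pi(\psi w_j),\qquad w_{j+1}=Q\big(\phi_j\psi+(1+\psi)w_j\big).$$

For $\zeta=u$, we have $\pi\psi\le u^2p$, $\|\psi\|_2\le2|u|\sqrt p$, and $\lambda e^{|u|}\le1-1/(2T)$. Hence $\|w_j\|_2\le2T\|\psi\|_2\max_{k\le j}\phi_k$. It follows that $\phi_{j+1}\le(1+9Tu^2p)\max_{k\le j}\phi_k$, which proves the first bound.

For $\zeta=iu$, we have $|1+\psi|=1$, $|\phi_j|\le1$, and $|\psi|\le|ug|$. Hence $\|w_j\|_2\le T|u|\sqrt p$ and $|\phi_{j+1}-\phi_j|\le2Tu^2p$. Unrolling the recursion gives

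$$\pi(\psi w_j)=\sum_{k=1}^j\phi_{j-k}\,\pi(\psi Q^k\psi)+\sum_{k=1}^j\pi\big(\psi Q^k(\psi w_{j-k})\big).$$

The second sum has modulus at most $T^2|u|^3p$. In the first, replacing $\phi_{j-k}$ by $\phi_j$ costs at most $2T^3u^4p^2$. Replacing $\psi$ by $iug$ costs $CT|u|^3p$, and extending the sum to infinity costs $T\lambda^{j+1}u^2p$. Also $\pi\psi=-u^2\pi g^2/2+O(|u|^3p)$. With $x=\sigma^2u^2/2\in[0,1]$, we obtain

$$\phi_{j+1}=(1-x)\phi_j+O\big(T^2|u|^3p+T\lambda^{j+1}u^2p\big).$$

Sum the errors and use $|(1-x)^n-e^{-nx}|\le nx^2\le nT^2|u|^3p$. □

The first bound and Jensen's inequality give, for any $N$ functions satisfying the hypotheses,

$$\mathbb E\max_{j\le N}\Big|\frac1n\sum_tg_j(Z_t)\Big|\le C\sqrt{\frac{Tp\log(2N)}n}+C\,\frac{T\log(2N)}n. \tag{10}$$

### A.2 A uniform central limit theorem

**Lemma 6.** *For each $s$ there is a nonincreasing function $\omega_s\le3$, vanishing at infinity, with the following property. Let $g$ take values in $\mathbb R^s$, with $|g|\le1$, $\pi|g|^2\le p\in(0,1]$, and long-run covariance $\Sigma$. For every process in $\mathcal G_T$,*

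$$W_2\Big(n^{-1/2}\sum_t(g(Z_t)-\pi g),\ N(0,\Sigma)\Big)\le\sqrt{pT}\,\omega_s(np/T).$$

*Proof.* Divide both variables by $\sqrt{pT}$. By (9), their second moments are at most two, which gives the bound three. Take any sequence with $np/T\to\infty$, and a subsequence on which $\Sigma/(pT)$ converges to some $\Sigma_0$. Apply Lemma 5 to a unit projection of $(g-\pi g)/2$, with $u=t/\sqrt{npT}$. The error is $O(|t|^3\sqrt{T/(np)}+t^2T/n)$, so the normalized sum converges in law to $N(0,\Sigma_0)$. Its second moments converge by (9). The convergence therefore holds in $W_2$. □

### A.3 Cell signs with random thresholds

**Lemma 7.** *Consider a process in $\mathcal G_T$ with features in $[d]$. Let $\Theta_1,\dots,\Theta_d$ be independent of the data, with $\mathbb E|\Theta_x|\le t$. Under any tie rule, the classifier $\operatorname{sign}(S_x-N_x\Theta_x)$ has expected excess risk at most $\sqrt{d(2T-1)/n}+t$. If $\nu\to\infty$ and $t\sqrt\nu\to0$, this risk is at most $(c_\infty+o(1))\sqrt{d(2T-1)/n}$.*

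*Proof.* Put $p_x=\Pr(X=x)$, $\theta_x=\mathbb E[Y\mathbf 1\{X=x\}]$, and $\xi_x=(S_x-N_x\Theta_x)/n-\theta_x$. An error at $x$ costs $|\theta_x|$ and requires $-\operatorname{sign}(\theta_x)\xi_x\ge|\theta_x|$. Its expected cost is thus at most $\mathbb E|\xi_x|\le\sqrt{(2T-1)p_x/n}+p_xt$. Summing proves the first claim.

Let $\sigma_x^2\le(2T-1)p_x$ be the long-run variance of $Y\mathbf 1\{X=x\}$. Lemma 6 couples $\xi_x$ to $\sigma_xG/\sqrt n$, with $G$ standard normal, at $L^1$ distance at most $w_x+p_xt$. Here $w_x=\sqrt{p_xT/n}\,\omega_1(np_x/T)$. Fix $\delta\in(0,1)$. An error requires a one-sided Gaussian deviation of $(1-\delta)|\theta_x|$ or a coupling error of $\delta|\theta_x|$. Its expected cost is at most

$$\frac{c_\infty\sigma_x}{(1-\delta)\sqrt n}+\frac{w_x+p_xt}\delta.$$

Splitting the cells at $np_x/T=\sqrt\nu$ gives $\sum_xw_x\le3\nu^{-3/4}+\omega_1(\sqrt\nu)\nu^{-1/2}=o(\nu^{-1/2})$. Finally, $\sum_x\sigma_x\le\sqrt{d(2T-1)}$, and $\delta$ is arbitrary. □

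## B THE REFRESH FAMILY

### B.1 Likelihood and the estimated discount

Put $\alpha=1/T$, $u=1-\alpha+\alpha/(2d)$, and $q=\alpha/(2du)$. Then $q=1/(2d(T-1)+1)\le1/T$. A move to a different state $(x,y)$ has probability $\alpha(1+y\mu_x)/(2d)$. A repeat of $(x,y)$ has probability $u(1+qy\mu_x)$. The likelihood therefore factorizes over cells. Under independent uniform priors on $\mu_x\in\{-a,a\}$, the Bayes rule is

$$\operatorname{sign}(A_x+q_aB_x),\qquad q_a=\frac{\operatorname{artanh}(qa)}{\operatorname{artanh}(a)}=q\,(1+O(a^2)). \tag{11}$$

For $d\ge2$, the indicators $\mathbf 1\{X_t\ne X_{t-1}\}$ have constant conditional mean $\alpha(1-1/d)$ and are therefore independent. Define $\widehat u=1-\widehat\alpha+\widehat\alpha/(2d)\ge1/(2d)$. Then

$$\mathbb E(\widehat\alpha-\alpha)^2\le\frac{4\alpha u}{n-1},\qquad\widehat q-q=\frac{\widehat\alpha-\alpha}{2du\widehat u},\qquad\mathbb E\,T^2(\widehat q-q)^2\le\frac{8dT}{n-1}. \tag{12}$$

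The function $\Psi$ is continuous and positive on $[0,\infty)$. Moreover, $\sqrt v\,\Psi(v)\to c_\infty$ as $v\to\infty$. To see this, note that $K_+-K_-$ has mean $av$ and variance $v$. Use the central limit theorem when $a\sqrt v$ is bounded, and Chebyshev's inequality when it diverges.

To prove Theorem 1, we may assume that $\nu$ converges in $[0,\infty]$. The risk is the average over $x$ of $|\mu_x|\Pr(\text{error at }x)$. For upper bounds it suffices to control this product along an arbitrary sequence of $\mu$ and $x$. By symmetry we take $\mu_x\ge0$.

### B.2 Proof of Theorem 1 when $\nu\to\infty$

Put $v=n/(d\tau_{d,T})\in[\nu/2,\nu]$. Suppose first that $\mu_x\sqrt v\to z<\infty$. Let $V_t$ be the contribution of time $t\ge2$ to $A_x+qB_x$, and define

$$I_t=\frac\alpha d\Big(1-\frac{1-q}2\mathbf 1\{X_{t-1}=x\}\Big).$$

If $X_{t-1}\ne x$, the first two conditional moments of $V_t$ are $\alpha\mu_x/d$ and $\alpha/d$. If $Z_{t-1}=(x,y)$, the identity $qu=\alpha/(2d)$ shows that they are

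$$\frac{\alpha\mu_x}{2d}(1+q)\qquad\text{and}\qquad\frac\alpha{2d}\big(1+q-y\mu_x(1-q^2)\big).$$

In both cases the conditional mean is $\mu_xI_t$ and the conditional variance is $I_t(1+O(\mu_x))$. Also

$$\mathbb EI_t=\frac\alpha d\Big(1-\frac{1-q}{2d}\Big)=\frac1{d\tau_{d,T}}.$$

By (9), $N_x/n$ has variance at most $2T/n$, so $\sum_tI_t/v\to1$ in probability. Since $|V_t|\le1$, the martingale central limit theorem gives

$$(A_x+qB_x)/\sqrt v\ \Rightarrow\ N(z,1). \tag{13}$$

We also need bounds valid for every $\mu_x$. For $t\ge2$, the increment of $A_x$ has conditional second moment at most $\alpha/d$ and conditional mean

$$\frac{\alpha\mu_x}d-\frac\alpha{2d}(Y_{t-1}+\mu_x)\mathbf 1\{X_{t-1}=x\}.$$

Separate the martingale part and apply (9) to these conditional means. For $\nu\ge1$ this gives

$$(1-1/d)\nu\mu_x\le\mathbb EA_x\le2\nu\mu_x,\quad\operatorname{Var}A_x\le C\nu,\quad\mathbb ES_x=T\nu\mu_x,\quad\operatorname{Var}S_x\le2T^2\nu. \tag{14}$$

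When $z<\infty$, it follows that $B_x=O_P(T\sqrt\nu)$. Hence (13) remains true if $q$ is replaced by any $q'$ with $T(q'-q)\to0$ in probability.

For the lower bound, take $a=z_*/\sqrt v$ and $q'=q_a$. By (11) and (13), the Bayes risk is $a(\overline\Phi(z_*)+o(1))=(c_\infty+o(1))/\sqrt v$.

For the upper bound with $d\ge2$, take $q'=\widehat q$, as (12) permits. Then $\sqrt v\,\mu_x\Pr(\text{error})\to z\overline\Phi(z)\le c_\infty$. It remains to consider $\mu_x\sqrt v\to\infty$. The vote equals $(1-\widehat q)A_x+\widehat qS_x$ with $\widehat q\in[0,1]$, so an error requires $A_x\le0$ or $S_x\le0$. By (14), this has probability at most $C/(\nu\mu_x^2)$, and the normalized cost tends to zero. For $d=1$, use Lemma 7 and $\tau_{1,T}=2T-1$. □

### B.3 Proof of Theorem 1 when $\nu\to\nu_0<\infty$

Since $n/T\to\infty$, we have $d\to\infty$ and $\tau_{d,T}/T\to1$. We must show that both bounds tend to $\Psi(\nu_0)$.

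Count time one as a refresh, and let $K_\pm$ count the refreshes that land on $(x,\pm1)$. Their total is a sum of independent Bernoulli variables with parameters at most $1/d$, and its mean tends to $\nu_0$. Given the total, the labels are independent with mean $\mu_x$. Thus, uniformly in $\mu_x$, the pair $(K_+,K_-)$ is within $o(1)$ in total variation of independent Poisson variables with means $\nu_0(1\pm\mu_x)/2$.

For the lower bound, reveal the refresh times, as in Anonymous (2027), and use independent uniform priors on $\{-a,a\}$. The Bayes rule is $\operatorname{sign}(K_+-K_-)$. Maximizing its limiting risk over $a$ gives $\Psi(\nu_0)$.

For the upper bound, $A_x=K_+-K_-$ unless a refresh in cell $x$ reproduces the current state. That event has probability at most $\nu/d\to0$.

Next we show that $\widehat qB_x\to0$ in probability. The expected number of repeats in cell $x$ is at most $2nu/d$. If $nu$ is bounded, then $B_x=0$ with probability tending to one. If $nu\to\infty$, the first bound in (12) gives $\widehat\alpha/\alpha\to1$ and $\widehat u/u\to1$ in probability. Then $\widehat q/q\to1$, while $q\,\mathbb E|B_x|\le\nu/d\to0$.

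Outside an event of vanishing probability, the vote therefore follows $K_+-K_-$ whenever this integer is nonzero. On $\{K_+=K_-\}$, flipping every label in cell $x$ preserves probabilities and $\widehat q$, and negates the vote. The conditional error probability there is exactly $1/2$. Hence $\mu_x\Pr(\text{error})\le\Psi(\nu_0)+o(1)$. □

## C ORDER-BLIND LEARNERS

### C.1 An inequality for compositions

Let $c(k,j)$ count the ordered representations of $k$ as a sum of $j$ positive integers. Thus $c(k,j)=\binom{k-1}{j-1}$ for $k\ge j\ge1$, $c(0,0)=1$, and all other values vanish. For $k>k'\ge0$ and $j>j'\ge0$,

$$c(k,j)\,c(k',j')\ge c(k,j')\,c(k',j). \tag{15}$$

Indeed, a nonzero right side forces $k>k'\ge j>j'\ge1$. In that range, $c(k,j)/c(k,j')=\prod_{i=j'}^{j-1}(k-i)/i$ increases with $k$.

### C.2 Proof of Theorem 2

The refresh times cut $\{1,\dots,n\}$ into spells. Given their number, the spell lengths form a uniform composition of $n$. The spell states are independent draws from $\pi_\mu$, independent of the lengths.

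Use independent uniform priors on $\{-a,a\}$ and fix a cell $x$. In addition to the multiset, reveal the other coordinates of $\mu$, the number of spells, the cell of each spell, and the lengths and labels of all spells outside $x$. This side information is independent of $\mu_x$. It determines the number $J$ of spells in $x$ and their total length $N$. Conditionally, their lengths form a uniform composition of $N$ into $J$ parts.

The only further information in the multiset is the count $k$ of $(x,+1)$. When $\mu_x=a$, its conditional law is

$$p_a(k)=\sum_{j=0}^Jw_j\,\frac{c(k,j)\,c(N-k,J-j)}{c(N,J)},\qquad w_j=\binom Jj\frac{(1+a)^j(1-a)^{J-j}}{2^J}.$$

Changing $a$ to $-a$ exchanges $w_j$ and $w_{J-j}$. With $k'=N-k$ and $j'=J-j$,

$$c(N,J)\,[p_a(k)-p_{-a}(k)]=\sum_{j>J/2}(w_j-w_{j'})\,[c(k,j)c(k',j')-c(k,j')c(k',j)].$$

By (15), this is nonnegative for $k>k'$. It is antisymmetric in $(k,k')$. The sign of $S_x=k-k'$, with fair ties, is therefore a Bayes rule even with the side information.

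The law of $S_x$ depends on $\mu$ only through $\mu_x$, so this rule has risk $d^{-1}\sum_x|\mu_x|e(|\mu_x|)$. Its maximum risk is $\max_aa\,e(a)$. This equals its Bayes risk at a maximizing $a$, which proves the finite-sample claim.

Lemma 7 gives the upper bound in (3). For the lower bound, take $a=z_*\sqrt{d(2T-1)/n}$. The long-run variance of $Y\mathbf 1\{X=x\}$ is $(2T-1)(1/d-a^2/d^2)$. Lemma 6 with $p=1/d$ gives $e(a)\to\overline\Phi(z_*)$. The ratio in (3) now follows from Theorem 1. □

## D FINITE VOTING AND LEAST FAVORABLE CHAINS

### D.1 Upper bounds in Theorem 3

In a nonempty cell, generate a resampled label by drawing a uniform variable on $[-1,1]$ and returning $+1$ when it is at most $S_x/N_x$. A voter then compares $S_x/N_x$ with the median $V$ of $b$ such variables. Consequently $H_{m,b}(x)=\operatorname{sign}(S_x-N_x\Theta_x)$, where $\Theta_x$ is the $\lceil m/2\rceil$-th smallest of $m$ independent copies of $V$. With $\operatorname{sign}0=1$, this includes empty cells.

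The density of $V$ is proportional to $(1-t^2)^{(b-1)/2}$. For $b\ge3$, its ratio to the $N(0,1/(b-1))$ density decreases in $|t|$. Hence, for standard normal $G$,

$$\Pr(|V|\le t)^2\ge\Pr(|G|\le t\sqrt{b-1})^2\ge1-e^{-(b-1)t^2/2}\ge1-e^{-bt^2/3}.$$

The middle step compares a square with its inscribed disc. The final bound also holds for $b=1$, where the left side is $\min\{t^2,1\}$.

Thus $v=\Pr(V>t)\le1/2$ satisfies $4v(1-v)\le e^{-bt^2/3}$. The Chernoff bound $\Pr\{\operatorname{Bin}(m,v)\ge m/2\}\le(4v(1-v))^{m/2}$ gives $\Pr(|\Theta_x|>t)\le2e^{-mbt^2/6}$. Integration yields $\mathbb E|\Theta_x|\le5/\sqrt{mb}$. Lemma 7 proves both upper bounds.

### D.2 Chains with label-dependent holding times

Let $p$ be a positive probability vector on finitely many cells, and put $\pi_0(x,y)=p_x/2$. Fix $a\in(0,1/2)$. A *tilt* is a function $f(x,y)=y\eta(x)$ with $|f|\le a$, so that $\pi_0f=0$. By continuity, there is $\alpha\in[1/T,1]$ such that

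$$\alpha(1-\bar\alpha a)=1/T,\qquad\text{where }\bar\alpha=1-\alpha.$$

Put $c=1/(2-\alpha)$. Then $1-c=\bar\alpha c$, $2c-1=\alpha c$, and $1\le\alpha T\le1/(1-a)$.

From state $z$, the chain with tilt $f$ renews or holds with respective probabilities

$$\alpha\,\frac{1+cf(z)}{1+f(z)}\qquad\text{and}\qquad\bar\alpha\,\frac{1+2cf(z)}{1+f(z)}.$$

These sum to one. At a renewal, the next state is drawn from $\chi_f=(1+cf)\pi_0$. Start the chain from $\pi_f=(1+f)\pi_0$. The flow between distinct states is $\alpha\chi_f(z)\chi_f(z')$, so the chain is stationary and reversible.

The renewal probability equals $\alpha(1-\bar\alpha cf/(1+f))\ge1/T$. Thus $P(z,\cdot)\ge\chi_f/T$ for every $z$, and the kernel contracts total variation by the factor $1-1/T$. Its nontrivial eigenvalues have modulus at most $1-1/T$. By reversibility the chain lies in $\mathcal G_T$, and it satisfies $\beta(k)\le e^{-k/T}$.

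In the lower bounds we reveal the renewal indicators, which can only help the learner.

**Lemma 8 (Gaussian limit, uniformly in $T$).** *Consider a sequence of these models with $a\to0$ and $n\to\infty$. Let $\mathcal C$ be a set of cells of mass $w$, with $nwa^2/T$ bounded. Let $f^0$ be a tilt vanishing on $\mathcal C$. Let $f^1,\dots,f^J$ be a fixed number of tilts supported on $\mathcal C$, with*

$$\frac n{2T-1}\,\pi_0(f^if^j)\to\Lambda_{ij}.$$

*Let $L_j$ be the likelihood ratio of tilt $f^0+f^j$ against tilt $f^0$. Under $f^0$, the vector $(\log L_j)_j$ converges in law to a Gaussian vector with means $-\Lambda_{jj}/2$ and covariance $\Lambda$.*

*Proof.* Each factor of the likelihood involves the tilt at a single state, so the factors containing $f^0$ cancel. For $f=f^j$ we obtain $L_j=(1+f(Z_1))\prod_{t\ge2}(1+D_t)$. At a renewal,

$$D_t=\frac{(1+cf(Z_{t-1}))(1+cf(Z_t))}{1+f(Z_{t-1})}-1=c\{f(Z_t)-\bar\alpha f(Z_{t-1})\}+O(a^2).$$

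At a hold, $D_t=\alpha cf(Z_{t-1})+O(\alpha a^2)$. Both remainders vanish when $X_{t-1}\notin\mathcal C$. Under $f^0$, the $D_t$ are martingale differences bounded by $Ca$.

Let $D_t'$ correspond to $f'=f^i$. The renewal probability is $\alpha$ on $\mathcal C$ and $\alpha(1+O(a))$ elsewhere. The renewal law agrees with $\pi_0$ on $\mathcal C$. Using $\bar\alpha^2+\alpha\bar\alpha=\bar\alpha$, we find

$$\mathbb E[D_tD_t'\mid\text{past}]=\alpha c^2\{\pi_0(ff')+\bar\alpha\,(ff')(Z_{t-1})\}+O\big(\alpha a^3(w+\mathbf 1\{X_{t-1}\in\mathcal C\})\big).$$

The remainders sum to $O(n\alpha wa^3)=O(a)$ in $L^1$. The sum of the main terms has mean

$$(n-1)\frac{\alpha}{2-\alpha}\,\pi_0(ff').$$

This tends to $\Lambda_{ij}$, because $|(2T-1)\alpha/(2-\alpha)-1|\le2(\alpha T-1)\to0$. By (9), the variance of that sum is $O(\alpha^2Tnwa^4)=O(a^2)$.

The martingale central limit theorem now applies. The difference between $\sum D_t^2$ and its compensator has variance $O(a^2)$. Therefore $\log L_j=\sum_tD_t-\Lambda_{jj}/2+o_P(1)$. □

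The $L_j$ are nonnegative with mean one, as are their limits. They are therefore uniformly integrable.

### D.3 Lower bound in Theorem 3

Take $p_x=1/d$ and $a=z_*\sqrt{d(2T-1)/n}$. Draw the values $\eta(x)\in\{-a,a\}$ independently and uniformly. Fix $x$ and reveal the other signs. Apply Lemma 8 with $\mathcal C=\{x\}$ and the two tilts $\pm ay$ on that cell. The likelihood ratios converge jointly to $\exp(\pm z_*G-z_*^2/2)$, uniformly in the revealed signs. The Bayes error probability at $x$ is

$$\tfrac12\mathbb E\min\{L_+,L_-\}\to\tfrac12\mathbb Ee^{-z_*|G|-z_*^2/2}=\overline\Phi(z_*).$$

Each error costs $a/d$. Summing over cells proves (5). □

## E GENERAL VC CLASSES

We use three published facts.

- **Packing** (Haussler, 1995). Under any probability law, a subset of $\mathcal H$ with pairwise disagreement greater than $\gamma\in(0,1]$ has at most $e(d+1)(2e/\gamma)^d$ members.
- **Uniform deviation** (Devroye et al., 1996, Theorem 12.5). For $m$ independent observations and a family of sets with at most $\Pi$ traces on any $m$ points, the largest deviation of frequency from probability exceeds $t$ with probability at most $8\Pi e^{-mt^2/32}$.
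- **Coupling** (Yu, 1994). The joint law of $j$ segments at successive distances at least $k$ is within $(j-1)\beta(k)$ in total variation of the product of their laws.

### E.1 A Gaussian rule that tolerates other noise

For nonempty $F\subseteq\{-1,1\}^s$, $\theta\in\mathbb R^s$, and $v\in[-1,1]^s$, define

$$\operatorname{reg}_F(\theta,v)=\tfrac12\Big(\max_{h\in F}\langle\theta,h\rangle-\langle\theta,v\rangle\Big),\qquad\kappa(F)=\sup_p\inf_\varphi\sup_\theta\mathbb E\operatorname{reg}_F\big(\theta,\varphi(\theta+G_p)\big).$$

Here $p$ ranges over positive probability vectors, $G_p\sim N(0,\operatorname{diag}p)$, and $\varphi:\mathbb R^s\to[-1,1]^s$ is measurable. The regret decomposes as

$$\operatorname{reg}_F(\theta,v)=\tfrac12\Big(\max_{h\in F}\langle\theta,h\rangle-\|\theta\|_1\Big)+\sum_je_j,\qquad e_j=\tfrac12(|\theta_j|-\theta_jv_j)\in[0,|\theta_j|].$$

The first term is nonpositive and does not depend on $v$. The coordinatewise sign rule therefore gives $\kappa(F)\le c_\infty\sqrt s$. The uniform prior on $\pm z_*$ then gives $\kappa(\{-1,1\})=c_\infty$.

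For a positive semidefinite matrix $\Gamma$, let $\mathsf v(\Gamma)$ be the smallest trace of a diagonal matrix $D\succeq\Gamma$.

**Lemma 9.** *For every $s$ and $\epsilon>0$ there is a constant $C_1$ with the following property. For every $F$ and $\Gamma$ there is a rule $\varphi_{F,\Gamma}$ such that every integrable random vector $\xi$ satisfies*

$$\sup_\theta\mathbb E\operatorname{reg}_F\big(\theta,\varphi_{F,\Gamma}(\theta+\xi)\big)\le(\kappa(F)+\epsilon)\sqrt{\mathsf v(\Gamma)}+C_1W_1(\xi,N(0,\Gamma)).$$

*Proof.* If $\Gamma=0$, the sign rule has regret at most $\sqrt s\,\mathbb E|\xi|$. Otherwise rescale so that $\mathsf v(\Gamma)=1$. Fix $0<\delta\le s^{-1/2}$ and $L>0$. Add $\delta^2I$ to an optimal diagonal matrix to obtain $D$, with $\operatorname{tr}D=1+s\delta^2\le2$. By scaling, some rule $\varphi^0$ has maximum regret at most $\kappa(F)\sqrt{1+s\delta^2}+\delta$ under noise $N(0,D)$.

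Define $\varphi^1_j(w)=\operatorname{sign}w_j$ if $|w_j|>L$, and $\varphi_j^1(w)=\varphi_j^0(w)$ otherwise. This increases $e_j$ only when the noise in coordinate $j$ exceeds $L+|\theta_j|$ in magnitude. By Chebyshev's inequality, the expected increase is at most $D_{jj}/L$.

Set $\varphi_{F,\Gamma}(w)=\mathbb E\varphi^1(w+\zeta)$, where $\zeta\sim N(0,D-\Gamma)$ is independent of everything else. Since $D-\Gamma\succeq\delta^2I$, Pinsker's inequality shows that each coordinate of this rule is $\delta^{-1}$-Lipschitz. Couple $\xi$ optimally with $G\sim N(0,\Gamma)$, and put $\Delta=\mathbb E|\xi-G|$. Note that $G+\zeta\sim N(0,D)$.

If $|\theta_j|\le2L$, replacing $G$ by $\xi$ changes $\mathbb Ee_j$ by at most $L\Delta/\delta$. If $|\theta_j|>2L$, then $\varphi_j^1(\theta+\xi+\zeta)=\operatorname{sign}\theta_j$ unless $|\xi_j+\zeta_j|\ge|\theta_j|/2$. Under $\xi$ we then have

$$\mathbb Ee_j\le|\theta_j|\Big[\Pr\{|G_j+\zeta_j|\ge|\theta_j|/4\}+\Pr\{|\xi_j-G_j|\ge|\theta_j|/4\}\Big]\le\frac{8D_{jj}}L+4\Delta.$$

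Because $e_j\ge0$ under $G$, this also bounds the increase. The total regret is at most

$$\kappa(F)\sqrt{1+s\delta^2}+\delta+18/L+s(4+L/\delta)\Delta.$$

Choose $\delta$ small and $L$ large in terms of $s$ and $\epsilon$. □

### E.2 A shortlist of bounded length

**Lemma 10.** *Fix $d$ and $\epsilon\in(0,1/4)$. There are $N_0,r_1$, depending only on $d$ and $\epsilon$, and a procedure that uses the first $\ell=\lfloor\epsilon n\rfloor$ observations to select at most $N_0$ members $h_i$ of $\mathcal H$. The procedure does not use $T$. For every process in $\mathcal G_T$ satisfying (7) with $r\ge r_1$,*

$$\mathbb E\min_i\mathcal E(h_i)\le\epsilon r^{-1/2}.$$

*Proof.* Let $\rho$ be the disagreement probability under $\pi$, and let $\widehat\rho$ be its empirical version on the segment. For $\gamma\in(0,1)$, take a maximal set of classifiers at pairwise $\widehat\rho$-distance greater than $\gamma$. In the closed $\widehat\rho$-ball of radius $\gamma$ about each one, select an empirical risk minimizer $h_i$. The packing bound controls their number. In the following estimates, implied constants depend only on $d,\epsilon,\gamma$.

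Split the segment into residue classes modulo $k=\lceil Tr^{1/3}\rceil$. Each class has size $m\asymp r^{2/3}$ and couples to an independent sample with failure probability $O(r^{-4/3})$. By Sauer's lemma, the disagreement sets have at most $(m+1)^{2d}$ traces. A given class therefore has uniform deviation above $\gamma/2$ with probability $O(r^{-4/3})$. If $\sup|\widehat\rho-\rho|>\gamma$, such classes contain at least a fraction $\gamma/2$ of the segment. Markov's inequality gives

$$\Pr\{\sup|\widehat\rho-\rho|>\gamma\}=O(r^{-4/3}). \tag{16}$$

For an independent sample of size $m$, let $E_*$ be the expected largest frequency of a disagreement set of mass at most $r^{-2/3}$. Symmetrization and the finite-class Rademacher bound give $E_*\le r^{-2/3}+4\sqrt{E_*d\log(m+1)/m}$. Solving this inequality and averaging over the coupled classes yields

$$\mathbb E\sup_{\rho(h,h')\le r^{-2/3}}\widehat\rho(h,h')=O(r^{-2/3}\log r). \tag{17}$$

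Put $\mathbb G(h)=\ell^{-1}\sum_{t\le\ell}Y_th(X_t)-\mathbb E[Yh(X)]$. Chain through $\rho$-nets of radii $\gamma_j=2^{-j}\gamma$, stopping at the first radius at most $r^{-2/3}$. The links at level $j$ have second moment at most $C\gamma_j$, and the logarithm of their number is at most $Cd\log(e/\gamma_j)$. The same bounds hold at level zero for pairs of net points within $5\gamma$. Apply (10) at each level. The residual between $h$ and its last net point $h'$ is at most $2\widehat\rho(h,h')+2\rho(h,h')$, which (17) controls. Summing gives

$$\mathbb E\sup_{\rho(h,h')\le3\gamma}|\mathbb G(h)-\mathbb G(h')|\le C\sqrt{\frac{d\gamma\log(e/\gamma)}{\epsilon r}}+O\Big(\frac{\log^2r}r+\frac{\log r}{r^{2/3}}\Big). \tag{18}$$

Any $h\in\mathcal H$ lies in one of the empirical balls, with minimizer $h_i$. Outside the event in (16), $\rho(h,h_i)\le3\gamma$. Empirical optimality gives $R(h_i)-R(h)\le\frac12|\mathbb G(h_i)-\mathbb G(h)|$. Choose $\gamma$ so that the first term in (18) is at most $\epsilon r^{-1/2}$, and then take $r_1$ large. □

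Put $s=2^{N_0}$, and let $\kappa_*$ be the maximum of $\kappa(\mathcal H|_S)$ over sets $S$ of at most $s$ features. Since $\mathcal H$ shatters a point, $c_\infty\le\kappa_*\le c_\infty\sqrt s$. We show that, once $r$ exceeds a threshold depending only on $d$ and $\epsilon$,

$$(1-C\epsilon)\,\kappa_*\sqrt{\frac{2T-1}n}\ \le\ M_{\mathcal H}(n,T)\ \le\ (1+C\epsilon)\,\kappa_*\sqrt{\frac{2T-1}n}. \tag{19}$$

### E.3 The learner and its risk

Build the shortlist from the first $\ell$ observations. Its sign patterns partition the feature space into at most $s$ nonempty cells $\mathcal C_j$. Let $F$ record the values of the shortlisted classifiers on these cells. Choosing one point per cell makes $F$ a subset of a trace of $\mathcal H$, so $\kappa(F)\le\kappa_*$. Define $g(x,y)=(y\mathbf 1\{x\in\mathcal C_j\})_j$ and $\theta=\pi g$.

From the next $\ell$ observations, form $4K+1$ consecutive batches of length $\ell'=\lfloor\ell/(4K+1)\rfloor$, and keep the $2K$ even-numbered ones. Let $U_i$ be the sum of $g$ over the $i$-th retained batch, divided by $\sqrt{\ell'}$. Set

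$$\widehat\Sigma=\frac1{2K}\sum_{i=1}^K(U_{2i}-U_{2i-1})(U_{2i}-U_{2i-1})^\top.$$

Let $W$ be the sum of $g$ over the last $n'=n-2\ell$ observations, divided by $\sqrt{n'}$. On cell $\mathcal C_j$, predict a random sign whose mean is the $j$-th coordinate of $\varphi_{F,\widehat\Sigma}(W)$. Only finitely many pairs $(F,\widehat\Sigma)$ can occur, so this learner is measurable. Averaged over the random signs, its risk exceeds $\min_iR(h_i)$ by exactly $\operatorname{reg}_F(\theta,\varphi_{F,\widehat\Sigma}(W))$.

For large $r$, the $2K+2$ segments used are separated by at least $\ell'\ge\lceil Tr^{1/3}\rceil$ steps. By (7), we may treat them as independent at a cost $O(Kr^{-2})$ in risk. Condition on the shortlist, and let $\Sigma$ be the long-run covariance of $g$. Applying (9) to each linear combination of coordinates gives

$$\Sigma\preceq(2T-1)\operatorname{diag}(\pi(X\in\mathcal C_j))_j,\qquad\text{so}\qquad\mathsf v(\widehat\Sigma)\le2T-1+s\|\widehat\Sigma-\Sigma\|_{\rm op}.$$

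Lemma 6 with $p=1$ shows that the centered $U_i$, and $\xi=W-\sqrt{n'}\theta$, are within $o(\sqrt T)$ of $N(0,\Sigma)$ in $W_2$. This holds uniformly in the shortlist and the process. The sample second-moment matrix of $K$ independent $N(0,\Sigma)$ vectors has expected Frobenius error at most $\sqrt{3/K}\operatorname{tr}\Sigma$. Cauchy–Schwarz therefore gives

$$\mathbb E\|\widehat\Sigma-\Sigma\|_{\rm op}\le(4K^{-1/2}+o(1))T.$$

Also, $W_1(N(0,\Sigma),N(0,\widehat\Sigma))\le\|\Sigma^{1/2}-\widehat\Sigma^{1/2}\|_{\rm F}\le\sqrt{s\|\widehat\Sigma-\Sigma\|_{\rm op}}$. Apply Lemma 9 conditionally on $\widehat\Sigma$, with mean vector $\sqrt{n'}\theta$. For a constant $C_2$ depending only on $s$ and $\epsilon$,

$$\sqrt{n'}\;\mathbb E\operatorname{reg}_F\big(\theta,\varphi_{F,\widehat\Sigma}(W)\big)\le(\kappa_*+\epsilon)\sqrt{2T-1}+(C_2K^{-1/4}+o(1))\sqrt T.$$

Choose $K$ with $C_2K^{-1/4}\le\epsilon$. Add the shortlist error from Lemma 10, and use $n'\ge(1-2\epsilon)n$ and $\kappa_*\ge c_\infty$. This proves the upper bound in (19). No step of the learner uses $T$.

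### E.4 The lower bound and proof of Theorem 4

Let $S=\{x_1,x_2,\dots\}$ attain $\kappa_*$, and put $F=\mathcal H|_S$. For fixed $p$, the rules $\varphi$ form a convex, weak-$*$ compact subset of $L^\infty$. Their risk at each $\theta$ is affine and weak-$*$ continuous. The minimax theorem for a continuous convex payoff on a compact convex set, concave in the other argument (Fan, 1953), lets us exchange the minimum over rules with the supremum over finitely supported priors. Hence some $p$ and some finitely supported prior $\Pi$ have Gaussian Bayes regret at least $\kappa_*-\epsilon$.

Use the chains of Appendix D.2 on $S$, with tilts

$$f^\theta(x_j,y)=\frac{y\,\theta_j}{p_j}\sqrt{\frac{2T-1}n},\qquad\theta\in\operatorname{supp}\Pi.$$

These are bounded by some $a=O(r^{-1/2})$. For large $r$, the chains lie in $\mathcal G_T$ and satisfy (7), since $e^{-r^{1/3}}\le r^{-2}$. A classifier with values $v$ on $S$ has excess risk $\sqrt{(2T-1)/n}\operatorname{reg}_F(\theta,v)$. With likelihood ratios $L_\theta$ taken against the zero tilt, it follows that

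$$\sqrt{\frac n{2T-1}}\,M_{\mathcal H}(n,T)\ \ge\ \mathbb E_0\min_{v\in\{-1,1\}^S}\sum_\theta\Pi(\theta)\,L_\theta\operatorname{reg}_F(\theta,v).$$

Apply Lemma 8 with $\mathcal C=S$, $f^0=0$, and $\Lambda_{\theta\theta'}=\sum_j\theta_j\theta_j'/p_j$. The vector $(L_\theta)$ converges in law to the likelihood ratios of $N(\theta,\operatorname{diag}p)$ against $N(0,\operatorname{diag}p)$. The integrand is continuous with linear growth, and the ratios are uniformly integrable. The right side thus converges to the Gaussian Bayes regret.

There are only finitely many possible traces $F$ on at most $s$ points, and we may fix one pair $(p,\Pi)$ for each. The convergence is therefore uniform in $\mathcal H$ as well as in $T$. This proves the lower bound in (19).

Finally, $\kappa_*$ depends on neither $n$ nor $T$. Apply (19) at $(n,T)$ and at $(\lfloor n/(2T-1)\rfloor,1)$, where the second sample size is at least $\lfloor r/2\rfloor$. Dividing the two estimates and rescaling $\epsilon$ proves (8). □
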